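\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal rational bounds on Poisson tails with applications to Sz\'asz-Mirakyan operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Poisson tail probability is the product of the Chernoff exponential and a prefactor. We determine how closely the prefactor can be enclosed by rational functions of the mean of degree $m$, with coefficients depending on the threshold. For every $m$ and for both tails, the best quotient between the upper and the lower bound, uniformly in the parameters, equals the corresponding constant $C_m$ for the normal Mills ratio. We show that $C_1<1.19$, $C_2<1.012$, and $(C_m-1)^{1/m}\to 1/42.51\ldots$ The optimal bounds are characterized by equioscillation, and a closed formula with quotient $4/3$ is also given. As an application, we estimate within the factor $C_m$ the worst error of the Sz\'asz-Mirakyan operator on bounded perturbations of an affine function outside an interval.
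\end{abstract}

\section{Introduction and main results}\label{sec1}

In what follows, $n$ and $m$ belong to the set $\mathbb{N}$ of positive integers, $x>0$, and $N_\lambda$ is a Poisson random variable with mean $\lambda$. We are concerned with the tail probabilities
\[
P(N_{nx}\geq nb),\quad x\leq b,\qquad\text{and}\qquad P(N_{nx}\leq na),\quad 1/n\leq a\leq x.
\]
Set $\beta=\lceil nb\rceil/n$ and $\alpha=\lfloor na\rfloor/n$. The exponential orders of these probabilities are $e^{-nH(\beta,x)}$ and $e^{-nH(\alpha,x)}$, where
\[
H(t,x)=t\log\frac tx-t+x
\]
is the Kullback-Leibler divergence. The problem is to estimate the remaining prefactor. We measure the tightness of a two-sided estimate by the quotient of its upper and lower bounds.

Adell and C\'ardenas-Morales \cite[Theorem 1]{AC} proved that
\begin{equation}\label{AC}
\frac{e^{-1/(2n\beta)}}{\sqrt{2\pi n\beta}}\leq e^{nH(\beta,x)}P(N_{nx}\geq nb)\leq
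\frac{1}{\sqrt{2\pi n\beta}}+\min\left(\frac{x}{(\beta-x+1/n)\sqrt{2\pi n\beta}},\frac12\right),
\end{equation}
together with a similar result for the left tail. Apart from the truncation at $1/2$, these bounds are rational functions of $x$ of degrees zero and one. Their quotient has order $\sqrt{n\beta}$ at $x=\beta$. Klar \cite{Klar} gave bounds with rational prefactors of arbitrary degree, whose quotient is again unbounded when the degree is fixed. Related estimates are due to From and Swift \cite{FS} and, for the incomplete gamma functions, to Segura \cite{Segura}.

Other bounds involve the standard normal distribution function $\Phi$. Starting from the work of Zubkov and Serov \cite{ZS}, Short \cite{Short} obtained
\begin{equation}\label{Short}
\Phi(z_k)<P(N_\lambda\leq k)<\Phi(z_{k+1}),\qquad z_k=\operatorname{sign}(k-\lambda)\sqrt{2H(k,\lambda)},\quad k\in\mathbb{N}
\end{equation}
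(see also \cite{Har}). Here the quotient is unbounded as $\lambda\to\infty$. Temme's uniform expansion \cite{Temme} is also built on $\Phi$, and is asymptotic as $k\to\infty$. A bounded quotient with elementary expressions was achieved by Zhu, Li and Hayashi \cite{ZLH}. They enclosed the ratio of a binomial tail to the point probability within a factor $2$, and this estimate passes to the Poisson limit.

We find the smallest quotient that a rational prefactor of a given degree can achieve. Let $\cR_m$ be the set of quotients of real polynomials of degree at most $m$. Consider the normal Mills ratio
\[
M(z)=\frac{1-\Phi(z)}{\Phi'(z)}=\int_0^\infty e^{-zt-t^2/2}\,dt,\quad z\geq0,
\]
and the constants
\[
C_m=\inf\{C\geq1:\ r\leq M\leq Cr\text{ on }[0,\infty)\text{ for some }r\in\cR_m\}.
\]

\begin{theorem}[Right-tail events]\label{th1}
For all $m,k\in\mathbb{N}$ there is $R_{m,k}\in\cR_m$ such that, whenever $0<x\leq b$ and $k=n\beta=\lceil nb\rceil$,
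\begin{equation}\label{right}
R_{m,k}(x/\beta)\,e^{-nH(\beta,x)}\leq P(N_{nx}\geq nb)\leq C_m\,R_{m,k}(x/\beta)\,e^{-nH(\beta,x)}.
\end{equation}
The constant $C_m$ is best possible for every $m$. More precisely, the smallest constant that a function in $\cR_m$ can achieve for a given $k$ increases strictly to $C_m$ as $k\to\infty$.
\end{theorem}

\begin{theorem}[Left-tail events]\label{th2}
For all $m,k\in\mathbb{N}$ there is $L_{m,k}\in\cR_m$ such that, whenever $1/n\leq a\leq x$ and $k=n\alpha=\lfloor na\rfloor$,
\begin{equation}\label{left}
L_{m,k}(\alpha/x)\,e^{-nH(\alpha,x)}\leq P(N_{nx}\leq na)\leq C_m\,L_{m,k}(\alpha/x)\,e^{-nH(\alpha,x)}.
\end{equation}
The constant $C_m$ is again best possible. The smallest constant for a given $k$ equals $1$ if $k\leq m$, and from there on it increases strictly to $C_m$.
\end{theorem}

The central limit theorem explains why no constant below $C_m$ can work. The content of these theorems is that nothing is lost for finite $k$: whatever relative accuracy is attainable for the normal law is attainable, with the same degree, for all Poisson tails.

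To describe the size of $C_m$, let $K=K(\kappa)$ and $E=E(\kappa)$ be the complete elliptic integrals of modulus $\kappa$, and let $K'=K(\sqrt{1-\kappa^2})$.

\begin{theorem}[The optimal constants]\label{th3}
We have $C_1<1.19$, $C_2<1.012$, and
\begin{equation}\label{rate}
\lim_{m\to\infty}(C_m-1)^{1/m}=q:=e^{-\pi K'/K},
\end{equation}
where $\kappa$ is the only solution in $(0,1/\sqrt2)$ of
\begin{equation}\label{modulus}
8(1-2\kappa^2)E=(5-8\kappa^2)K.
\end{equation}
\end{theorem}

Numerically, $\kappa^2=0.3138\ldots$ and $1/q=42.51\ldots$ Thus the least degree which gives a quotient at most $1+\delta$ for all values of the parameters is asymptotic to $\log(1/\delta)/\log(1/q)$ as $\delta\to0$.

The functions $R_{m,k}$ and $L_{m,k}$ are multiples of best approximations, which are determined by equioscillation. We have no closed formula for their coefficients. In degree one, a closed formula is available at the cost of a somewhat larger constant.

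\begin{theorem}[A closed formula]\label{th4}
Inequalities (\ref{right}) and (\ref{left}) hold with $4/3$ in place of $C_m$ if both $R_{m,k}(u)$ and $L_{m,k}(u)$ are replaced by
\[
\frac{P(N_k=k)}{1-\tau_ku},\qquad \tau_k=\frac{\sqrt{4k+1}-1}{\sqrt{4k+1}+1}.
\]
\end{theorem}

The proofs occupy Section \ref{sec2}. For Theorems \ref{th1} and \ref{th2}, we let $k$ vary continuously and write the derivative of the prefactor with respect to $k$ as a superposition of variations with one pole, in the spirit of Schiffer's interior variations. Each of them turns out to increase the error of best approximation. The limit (\ref{rate}) rests on a theorem of Gonchar and Rakhmanov \cite{GR}, and follows the plan of their solution of the ``$1/9$'' problem for $e^{-x}$. Section \ref{sec3} compares our bounds with (\ref{AC}) and (\ref{Short}), and Section \ref{sec4} deals with the Sz\'asz-Mirakyan operator.

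\section{The proofs}\label{sec2}

The index $\nu=1$ refers to the right tail and $\nu=2$ to the left tail. For real $k\geq1$, define
\[
f_{1,k}(u)=k\int_0^1(1-t)^{k-1}e^{kut}\,dt=\sum_{j=0}^\infty\frac{(ku)^j}{(k+1)\cdots(k+j)},\quad u\in\mathbb{R},
\]
\[
f_{2,k}(u)=\int_0^\infty\left(1+\frac{ut}{k}\right)^ke^{-t}\,dt,\quad u\geq0,\qquad f_{2,k}(u)=1-f_{1,k}(1/u),\quad u<0.
\]
Since $P(N_\lambda=k)=P(N_k=k)e^{-H(k,\lambda)}$, we have for $k\in\mathbb{N}$
\begin{equation}\label{tails}
\frac{e^{H(k,\lambda)}P(N_\lambda\geq k)}{P(N_k=k)}=f_{1,k}(\lambda/k),\qquad
\frac{e^{H(k,\lambda)}P(N_\lambda\leq k)}{P(N_k=k)}=f_{2,k}(k/\lambda).
\end{equation}
We therefore have to approximate $f=f_{\nu,k}$ on $[0,1]$. Its values on the negative axis are auxiliary. For both values of $\nu$, the integral defining $f_{1,k}$ shows that
\begin{equation}\label{neg}
f(-\infty)=0,\qquad f(0-)=1,\qquad 0<f'(v)\leq\min(1,v^{-2}),\quad v<0.
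\end{equation}
Integration by parts, followed by the substitution $u\mapsto1/u$ when $\nu=2$ and $u<0$, gives
\begin{equation}\label{ode}
\cL f=1,\qquad\text{where}\quad \cL h(u)=\frac{u^\nu}{k}h'(u)+(1-u)h(u).
\end{equation}
Put $\phi(u)=u-1-\log|u|$ if $\nu=1$, and $\phi(u)=1/u-1+\log|u|$ if $\nu=2$, and let $\omega=e^{-k\phi}$. Then
\begin{equation}\label{factor}
\phi'=\frac{u-1}{u^\nu},\qquad (\omega h)'=\frac{k\omega}{u^{\nu}}\,\cL h,\qquad \omega(0+)=0.
\end{equation}
Hence every bounded $h\in C^1(0,1)$ satisfies
\begin{equation}\label{inverse}
h(u)=\frac{k}{\omega(u)}\int_0^u\frac{\omega(t)}{t^{\nu}}\,\cL h(t)\,dt,\quad 0<u<1.
\end{equation}

\begin{lemma}\label{lem:der}
Let $\dot f=\partial f/\partial k$, $g(u)=u(1-u)f'(u)$, and $\rho(v)=|v|^{\nu-1}(1-v)^{-2}$. There is a constant $c=c(\nu,k)$ such that
\[
k\dot f(u)=cf(u)-\int_{-\infty}^0\frac{g(u)-g(v)}{u-v}\,\rho(v)\,dv,\quad 0\leq u\leq1.
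\]
\end{lemma}
\textit{Proof}. For $0<u<1$, the integral equals $g(u)S(u)-T(u)$, where
\[
S(u)=\int_{-\infty}^0\frac{\rho(v)}{u-v}\,dv=\frac{u^{\nu-1}\phi(u)}{(1-u)^2},\qquad
T(u)=\int_{-\infty}^0\frac{g(v)\rho(v)}{u-v}\,dv.
\]
By (\ref{neg}), $|g(v)|\leq2\min(|v|,1)$ for $v<0$. Also, $g(u)S(u)\to0$ as $u\to0$. So both sides of the asserted identity are continuous on $[0,1]$, and we may assume that $0<u<1$. Using (\ref{ode}), set
\[
\psi(u)=\frac1{1-u}-f(u)=\frac{u^\nu f'(u)}{k(1-u)},\quad u<1.
\]
We have $gS=k\phi\psi$ and $\cL\psi=u^\nu/(k(1-u)^2)$. Therefore
\begin{equation}\label{LgS}
\cL(gS)=k\phi\,\cL\psi+u^\nu\phi'\psi=uS-\frac{u^\nu f'}{k}.
\end{equation}
On the negative axis, $g\rho=(-1)^{\nu-1}k\psi$, and $\psi$ vanishes at $0$ and at $-\infty$. We integrate by parts, using that $u^\nu(u-v)^{-2}$ is the derivative in $v$ of the bounded function $uv^{\nu-1}/(u-v)$. This gives
\begin{align*}
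\cL T(u)&=(-1)^{\nu-1}\int_{-\infty}^0\left(-\frac{u^\nu\psi(v)}{(u-v)^2}+\frac{k(1-u)\psi(v)}{u-v}\right)dv\\
&=\int_{-\infty}^0\frac{|v|^{\nu-1}}{u-v}\left(\frac{u}{(1-v)^2}-uf'(v)+\frac{(1-u)vf'(v)}{1-v}\right)dv=uS(u)-c,
\end{align*}
where $c=\int_{-\infty}^0|v|^{\nu-1}f'(v)(1-v)^{-1}dv$. Finally, differentiating (\ref{ode}) with respect to $k$, we get $\cL(k\dot f)=u^\nu f'/k$. Together with (\ref{LgS}), this shows that $\cL(k\dot f+gS-T-cf)=0$, and the conclusion follows from (\ref{inverse}).
\hfill$\Box$

\medskip
From now on, $m$ is fixed. We call $k$ \emph{admissible} if $k\geq1$ when $\nu=1$, and if $k>m$ when $\nu=2$. We shall use Descartes' rule of signs in two forms \cite[Part V, Chapter 1]{PS}. The number of positive zeros of a nonzero entire function with real Taylor coefficients is at most the number of sign changes of these coefficients. The number of real zeros of the Laplace transform of a nonzero continuous function, in its interval of convergence, is at most the number of sign changes of that function.

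\begin{lemma}\label{lem:den}
Let $k$ be admissible, and let $A,B$ be real polynomials of degree at most $m$, with $B>0$ on $[0,1]$. If $Bf-A$ has $2m+1$ distinct zeros in $(0,1)$, then $B$ has nonnegative coefficients in powers of $1-u$.
\end{lemma}
\textit{Proof}. Write $B(u)=\sum_jb_ju^j$. It suffices to show that the coefficients in question have a common sign.

Let $\nu=1$ and $\lambda=ku$. For $i>m$, the coefficient of $\lambda^i$ in $Bf-A$ is
\[
\frac{Q(k+i)}{(k+1)\cdots(k+i)},\qquad\text{where}\quad Q(y)=\sum_{j=0}^mb_jk^{-j}\,y(y-1)\cdots(y-j+1).
\]
By Rolle's theorem, $(Bf-A)^{(m+1)}$ has at least $m$ positive zeros. By Descartes' rule, $Q$ has $m$ zeros in $(k+m,\infty)$. Hence the functions $(-1)^jQ^{(j)}$, $0\leq j\leq m$, have a common sign on $[k,k+m]$, and so do the signed forward differences $(-1)^j\Delta^jQ(k)$. The factorial moments of $N_\lambda$ are the powers of $\lambda$, so Newton's formula yields
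\[
B(u)=\mathbb{E}Q(N_\lambda)=\sum_{j=0}^m\Delta^jQ(k)\,\mathbb{E}\binom{N_\lambda-k}{j}.
\]
Now $(-1)^j\mathbb{E}\binom{N_\lambda-k}{j}$ has nonnegative coefficients in powers of $1-u$, because it is the coefficient of $t^j$ in
\[
\mathbb{E}(1-t)^{N_\lambda-k}=\exp\Big(k(1-u)t+k\sum_{i\geq2}t^i/i\Big).
\]

Let $\nu=2$ and $\lambda=k/u$, so that $f=1+k\int_0^\infty(1+t)^{k-1}e^{-\lambda t}dt$. Repeated integration by parts shows that $\lambda^m(Bf-A)$ differs by a polynomial in $\lambda$ of degree at most $m$ from
\[
\Gamma(k+1)\int_0^\infty e^{-\lambda t}(1+t)^{k-m-1}Q(1+t)\,dt,\qquad\text{where now}\quad Q(y)=\sum_{j=0}^m\frac{b_j(ky)^j}{\Gamma(k-m+j)}.
\]
We differentiate $m+1$ times with respect to $\lambda$ and apply Rolle's theorem and Descartes' rule. It follows that $Q$ has $m$ zeros in $(1,\infty)$, so its coefficients in powers of $1-y$ have a common sign. Moreover,
\[
B(u)=k^{k-m}\int_0^\infty Q(uy)\,y^{k-m-1}e^{-ky}\,dy,\qquad 1-uy=(1-u)y+(1-y).
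\]
It thus remains to check that $\int_0^\infty y^{s-1}(1-y)^le^{-ky}dy\geq0$ when $s=k-m+i$, with integers $i,l\geq0$ such that $i+l\leq m$. This is clear for even $l$. For odd $l$, the substitutions $y=e^{\mp t}$ turn the integral into
\[
\int_0^\infty e^{-st}(1-e^{-t})^le^{-ke^{-t}}\left(1-e^{(2s+l)t-2k\sinh t}\right)dt,
\]
which is positive since $2s+l\leq2k$.
\hfill$\Box$

\medskip
Consider the error of best relative approximation
\[
\eps(k)=\min_{r\in\cR_m}\ \max_{0\leq u\leq1}\left|1-\frac{r(u)}{f_{\nu,k}(u)}\right|.
\]
The choice $r=1$ shows that $\eps(k)<1$. We recall Chebyshev's theorem on rational approximation of a continuous function with a positive continuous weight \cite[Chapter II]{Ach}. The minimum is attained by a unique $r=A/B$, which we write in lowest terms with $B>0$ on $[0,1]$. If $d=\max(\deg A,\deg B)$, then $r$ is characterized by the fact that its weighted error takes its maximum modulus, with alternating signs, at $m+d+2$ points.

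\begin{lemma}\label{lem:best}
Let $k$ be admissible and let $r=A/B$ be the best approximation. Then $\eps(k)>0$ and $\deg A=\deg B=m$. Thus there are $\sigma\in\{-1,1\}$ and $0\leq u_0<\cdots<u_{2m+1}\leq1$ with
\begin{equation}\label{alt}
1-\frac{r(u_i)}{f(u_i)}=\sigma_i\,\eps(k),\qquad\sigma_i=(-1)^i\sigma.
\end{equation}
Furthermore, $B(v)>0$ and $\sigma(r'(v)-f'(v))>0$ for all $v<0$.
\end{lemma}
\textit{Proof}. Put $\eta=f-r$. Then
\[
\cL\eta=\frac{W}{B^2},\qquad W=B^2-(1-u)AB-\frac{u^\nu}{k}(A'B-AB').
\]
The first and last terms of $W$ have degree at most $2d$, so $\deg W\leq2d+1$. By (\ref{inverse}), $W=0$ if and only if $\eps(k)=0$. In that case $\cL r=1$, which excludes poles of $r$ in $\mathbb{C}\setminus\{0\}$, and $f$ would be a polynomial of degree at most $m$ on $[0,1]$. This is impossible, because $f^{(m+1)}(0+)\neq0$ for admissible $k$.

By alternation, $\eta$ has at least $m+d+1$ zeros in $(0,1)$. Since $\omega\eta$ also vanishes at $0+$, Rolle's theorem and (\ref{factor}) show that $W$ has at least as many zeros in $(0,1)$ as $\eta$. Hence $d=m$ and $\deg W=2m+1$, which forces $\deg A=\deg B=m$. All the zeros $w_0,\ldots,w_{2m}$ of $W$ lie in $(0,1)$, and the only zeros of $\eta$ in $(0,1)$ are those separating the points $u_i$. In particular, $\sigma\eta>0$ immediately to the right of $0$. It follows from (\ref{inverse}) that $\sigma W>0$ on $(-\infty,0]$.

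By Lemma \ref{lem:den}, we have $B(v)>0$ and $-B'(v)/B(v)\leq m/(1-v)$ for $v\leq0$. Consequently, $Y=\sigma W/((1-v)B^2)$ is positive and bounded on $(-\infty,0]$, and
\[
\frac{Y'(v)}{Y(v)}\leq-\sum_{i=0}^{2m}\frac1{w_i-v}+\frac{2m+1}{1-v}<0.
\]
On the negative axis, the equation $\cL\eta=W/B^2$ can be written in either of the forms
\[
(\omega\sigma\eta)'=\omega'Y,\qquad \sigma\eta'=\frac{k(1-v)}{v^\nu}\,(Y-\sigma\eta).
\]
Note that $\eta$ is bounded there. If $\nu=1$, then $\omega$ decreases to $\omega(0-)=0$. Hence $\sigma\eta(v)$ is an average of $Y$ over $(v,0)$, and is less than $Y(v)$. If $\nu=2$, then $\omega$ increases from $\omega(-\infty)=0$. Hence $\sigma\eta(v)$ is an average of $Y$ over $(-\infty,v)$, and is greater than $Y(v)$. In both cases, $\sigma\eta'(v)<0$.
\hfill$\Box$

\medskip
The next lemma is the main step.

\begin{lemma}\label{lem:mono}
The function $\eps(k)$ is strictly increasing on the interval of admissible $k$.
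\end{lemma}
\textit{Proof}. Fix an admissible $k$ and keep the notation of Lemma \ref{lem:best}. Define
\[
\Omega(u)=\prod_{i=0}^{2m+1}(u-u_i),\qquad
\mu_i=\frac{\sigma_iB(u_i)^2}{|\Omega'(u_i)|}=-\frac{\sigma B(u_i)^2}{\Omega'(u_i)},\qquad
\Lambda h=\sum_{i=0}^{2m+1}\mu_ih(u_i).
\]
Up to its sign, $\Lambda h$ is a divided difference of $B^2h$ of order $2m+1$. Thus
\begin{equation}\label{kill}
\Lambda(Q/B^2)=0\quad\text{for every polynomial $Q$ with }\deg Q\leq2m.
\end{equation}
In particular, $\Lambda r=0$. We claim that
\begin{equation}\label{claim}
\Lambda(r\dot f/f)>0.
\end{equation}

Let $v<0$. Using the partial fraction expansion of $B^2/\Omega$, put
\[
I(v)=\sum_i\frac{\mu_i}{u_i-v}=\frac{\sigma B(v)^2}{\Omega(v)},\qquad J(v)=\sum_i\frac{|\mu_i|}{u_i-v},
\]
so that $\sigma I(v)>0$ and $J(v)>0$. Let $\tilde g=u(1-u)r'$. At each $u_i$ we have $rg/f=\tilde g$: both sides vanish if $u_i$ is $0$ or $1$, and otherwise $(r/f)'(u_i)=0$. Since (\ref{kill}) applies to the function $u\mapsto(\tilde g(u)-\tilde g(v))/(u-v)$, we obtain the first of the identities
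\[
\Lambda\left(\frac{rg/f}{u-v}\right)=\tilde g(v)I(v),\qquad
\Lambda\left(\frac{r/f}{u-v}\right)=I(v)-\eps(k)J(v).
\]
The second one follows from (\ref{alt}). Lemma \ref{lem:der} now gives
\[
k\,\Lambda(r\dot f/f)=\int_{-\infty}^0|v|(1-v)\Big(\big(r'(v)-f'(v)\big)I(v)+\eps(k)f'(v)J(v)\Big)\rho(v)\,dv.
\]
The integrand is positive, by Lemma \ref{lem:best} and (\ref{neg}). This proves (\ref{claim}).

Suppose that $\eps(k_j)\leq\eps(k)$ for some sequence $k_j$ decreasing strictly to $k$. Let $r_j=A_j/B_j$ be the best approximation to $f_j=f_{\nu,k_j}$, normalized by $\max_{[0,1]}B_j=1$. Along a subsequence, $A_j$ and $B_j$ converge to polynomials $A_*$ and $B_*\neq0$ with $|B_*f-A_*|\leq\eps(k)B_*f$ on $[0,1]$. By uniqueness, $A_*/B_*=r$. Since $A/B$ is irreducible and $\deg B=m$, the polynomial $B_*$ is a positive multiple of $B$.

At the point $u_i$ we have $\sigma_i(1-r_j/f_j)\leq\eps(k)=\sigma_i(1-r/f)$, that is,
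\[
\sigma_i\,r\,\frac{f_j-f}{f}\leq\sigma_i(r_j-r).
\]
Multiply by $B(u_i)B_j(u_i)/|\Omega'(u_i)|$ and sum over $i$. The right-hand side sums to zero, because $A_jB-AB_j$ has degree at most $2m$. Dividing by $k_j-k$ and passing to the limit, we get $\Lambda(r\dot f/f)\leq0$, which contradicts (\ref{claim}).

Therefore $\eps(k')>\eps(k)$ for all $k'>k$ close enough to $k$. Also, $\eps$ is continuous, since $f_{\nu,k'}/f_{\nu,k}\to1$ uniformly on $[0,1]$ as $k'\to k$. Its maximum over a compact interval can thus be attained only at the right endpoint, and the lemma follows.
\hfill$\Box$

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

Every bounded $r\in C^1[0,\infty)$ satisfies
\begin{equation}\label{gauss}
r(z)e^{-z^2/2}=\int_z^\infty\big(tr(t)-r'(t)\big)e^{-t^2/2}\,dt,
\end{equation}
so $r(z)/M(z)$ is an average of $tr(t)-r'(t)$ over $t>z$. This is the classical way of bounding the Mills ratio (see, for instance, \cite{GU}). For $r=1/(1+z)$, it gives
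\begin{equation}\label{Mbound}
1\leq(1+z)M(z)\leq4/3.
\end{equation}
Let $\eps_m=\inf_{r\in\cR_m}\sup_{z\geq0}|1-r(z)/M(z)|<1$. We show that $\eps(k)\to\eps_m$ as $k\to\infty$.

Put $z=\sqrt k\,(1-u)u^{1-\nu}$, which is a M\"obius function of $u$. For $0<u\leq1$,
\[
f_{\nu,k}(u)=\sqrt k\,u^{1-\nu}\int_0^\infty e^{-zt}h_k(t)\,dt,
\]
where $h_k(t)=(1-t/\sqrt k)_+^{k-1}e^{\sqrt kt}$ if $\nu=1$, and $h_k(t)=(1+t/\sqrt k)^ke^{-\sqrt kt}$ if $\nu=2$. These functions converge locally uniformly to $e^{-t^2/2}$. They are log-concave with $h_k(0)=1$, so $h_k(t)\leq h_k(1)^t$ for $t\geq1$. The convergence therefore holds both in $L^1$ and in $L^\infty$. Hence the last integral is $M(z)+o(1)/(1+z)$, and (\ref{Mbound}) yields
\begin{equation}\label{limit}
f_{\nu,k}(u)=\sqrt k\,u^{1-\nu}M(z)(1+o(1)),\quad\text{uniformly in }0<u\leq1.
\end{equation}

If $r\in\cR_m$ and $r/M$ is bounded, then $r(\infty)=0$. As $u^{1-\nu}=(1+z/\sqrt k)^{\nu-1}$, the function $\sqrt k\,u^{1-\nu}r(z)$ belongs to $\cR_m$ as a function of $u$. By (\ref{limit}), $\lim\eps(k)\leq\eps_m$.

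Conversely, write the best approximation to $f_{\nu,k}$ as $\sqrt kA_k(z)/B_k(z)$, with $\max_{0\leq z\leq1}|B_k(z)|=1$. By (\ref{limit}), $f_{\nu,k}/\sqrt k\to M$ locally uniformly in $z$. Along a subsequence, $A_k$ and $B_k$ converge to polynomials $A_*$ and $B_*\neq0$ such that $|B_*M-A_*|\leq|B_*|M\lim\eps(k)$ on $[0,\infty)$. Cancelling common factors, we conclude that $\eps_m\leq\lim\eps(k)$.

By Lemma \ref{lem:mono}, $\eps(k)$ thus increases strictly to $\eps_m$. If $\nu=2$ and $k\leq m$ is an integer, then $f_{2,k}$ is a polynomial of degree $k$, and $\eps(k)=0$.

Finally, for a positive function $f$ and $0\leq\eps<1$, the inequality $|1-r/f|\leq\eps$ is equivalent to
\[
\frac{r}{1+\eps}\leq f\leq\frac{1+\eps}{1-\eps}\cdot\frac{r}{1+\eps}.
\]
Hence $C_m=(1+\eps_m)/(1-\eps_m)$, while the smallest constant for a given $k$ is $(1+\eps(k))/(1-\eps(k))$. We take $R_{m,k}$ (for $\nu=1$) and $L_{m,k}$ (for $\nu=2$) equal to $P(N_k=k)\,r/(1+\eps(k))$, where $r$ is the best approximation to $f_{\nu,k}$. Both theorems follow from (\ref{tails}) with $\lambda=nx$, since $H(nt,nx)=nH(t,x)$.
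\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

\textit{The constants $C_1$ and $C_2$.} Let $s=\sqrt{2/\pi}$ and $r=1/(z+s)$. Then $r(0)=M(0)$ and
\[
zr-r'=1-\frac{s}{z+s}+\frac1{(z+s)^2}\geq1-\frac1{2\pi}.
\]
The function $zr-r'-1$ is first positive and then negative. So $(r-M)e^{-z^2/2}$ first decreases and then increases, and it vanishes at $0$ and at $\infty$. Hence $r\leq M$, and (\ref{gauss}) gives $C_1\leq2\pi/(2\pi-1)<1.19$.

Next, let $r=(40z+94)/B$, where $B=40z^2+89z+75$. Then
\[
zr-r'=1+Q/B^2,\qquad Q=200z^3-955z^2+1220z-259.
\]
We have $r\leq1.01M$, by (\ref{gauss}) and the inequality
\[
B^2-100Q=(40z^2-161z+80)^2+(77100z^2-82890z+25125)>0.
\]
On $[0,3/2]$, the polynomial $Q$ is concave and $Q(0)<0<Q(3/2)$, so it has a single zero $z_*$ there. On $[3/2,\infty)$, we have $Q>-72$ and $B^2>89000$. By (\ref{gauss}), $r\geq0.999M$ on $[z_*,\infty)$. On $[0,z_*]$, the function $(r-M)e^{-z^2/2}$ increases from $94/75-\sqrt{\pi/2}>0$. Therefore $C_2\leq1.01/0.999<1.012$.

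\medskip
To prove (\ref{rate}), we use the following special case of \cite[Theorem 1]{GR}. Green potentials refer to the domain $D=\mathbb{C}\setminus(-\infty,0]$, and the Green function has the singularity $\log(1/|\zeta-t|)$.

\medskip
\noindent\textbf{Theorem (Gonchar and Rakhmanov).} \textit{Let $F\subset D$ be a compact piecewise smooth Jordan arc. Let $\Psi_m$ be holomorphic in a neighbourhood of $F$, on which $-(2m)^{-1}\log|\Psi_m|$ converges uniformly to a harmonic function $V$. Let $G$ be the Green potential of a probability measure whose support is a subarc $F_0$ of $F$, analytic in its interior. Assume that $G+V=w$ on $F_0$ and $G+V\geq w$ on $F$, for some constant $w$. Assume also that the derivatives of $G+V$ along the two opposite normals agree at the interior points of $F_0$. Then the uniform distance on $(-\infty,0]$ from $\int_F\Psi_m(t)(t-\zeta)^{-1}dt$ to the complex rational functions of degree at most $m$ is $e^{-2wm+o(m)}$.}

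\medskip
\textit{Step 1: the modulus.} For $0<\theta_0<\pi/2$, put $\kappa=\sin(\theta_0/2)$. The substitution $\sin(\theta/2)=\kappa\sin t$, with $X=\sqrt{1-\kappa^2\sin^2t}$, gives
\begin{equation}\label{period}
\int_0^{\theta_0}\frac{\cos2\theta\,d\theta}{\sqrt{2\cos\theta-2\cos\theta_0}}
=\int_0^{\pi/2}\left(8X^3-8X+\frac1X\right)dt=\frac{8(1-2\kappa^2)E-(5-8\kappa^2)K}{3}.
\end{equation}
The second integrand increases with $X\in[1/\sqrt2,1]$, so (\ref{period}) is strictly decreasing in $\kappa$. It is positive for $\theta_0\leq\pi/4$ and negative at $\theta_0=\pi/2$. Hence (\ref{modulus}) has exactly one solution in $(0,1/\sqrt2)$, and this solution satisfies $1/8<\kappa^2<1/2$. We fix it from now on.

Let $\zeta_0=e^{i\theta_0}$ and $y(t)=\sqrt{t(t^2-2t\cos\theta_0+1)}$. We take the branch in the upper half-plane $\mathbb{H}$, slit along $[0,\zeta_0]$, which is positive on $(0,\infty)$. It is purely imaginary on $(-\infty,0)$. The substitution $|t|=\tan^2(\theta/2)$ gives
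\[
\int_0^1\frac{dt}{y}=\int_1^\infty\frac{dt}y=K',\qquad\int_{-\infty}^0\frac{dt}{|y|}=2K.
\]
On the arc $t=e^{i\theta}$, $0\leq\theta<\theta_0$, we have $dt/y=i\,d\theta/\sqrt{2\cos\theta-2\cos\theta_0}$. Integrating along this arc and then along $[1,\infty)$, we see that $p_0=\int_{\zeta_0}^\infty dt/y$ has real part $K'$. Since (\ref{period}) vanishes, $p=\int_{\zeta_0}^\infty dt/(t^2y)$ is real. As $y\geq2\kappa t$ for $t>0$,
\[
p=\int_1^\infty\frac{dt}{t^2y}-\int_0^{\theta_0}\frac{\sin2\theta\,d\theta}{\sqrt{2\cos\theta-2\cos\theta_0}}
\leq\frac1{4\kappa}-\frac{4\kappa(3-4\kappa^2)}{3}<0.
\]

\textit{Step 2: the arc.} Define
\begin{equation}\label{xi}
\xi(\zeta)=\int_{\zeta_0}^\zeta\frac{\zeta^2-t^2}{t^2y(t)}\,dt
=p\zeta^2-p_0-\int_\zeta^\infty\frac{\zeta^2-t^2}{t^2y(t)}\,dt.
\end{equation}
Near $\zeta_0$, this is $(\zeta-\zeta_0)^{3/2}$ times a nonvanishing holomorphic function. Continuation around $\zeta_0$ only changes the sign of $\xi$, so $U=|\re\xi|$ is single-valued and subharmonic in $\mathbb{H}$. Formula (\ref{xi}) describes its boundary behaviour.
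\begin{itemize}
\item On $(-\infty,0)$, we have $\re\xi=p\zeta^2-K'<0$.
\item On $(0,\infty)$, we have $\xi'=2\zeta\big(p-\int_\zeta^\infty dt/(t^2y)\big)<0$. Thus $\re\xi$ decreases from $K'$ to $-\infty$, with one simple zero $\zeta_1$.
\item As $\zeta\to0$, we have $\xi'=O(|\zeta|^{-1/2})$, and so $U\to K'$.
\item As $\zeta\to\infty$, we have $\xi=p\zeta^2-p_0+O(|\zeta|^{-1/2})$ and $\xi'=2p\zeta+O(|\zeta|^{-3/2})$.
\end{itemize}
Consequently, the zero set of $U$ is a finite graph made of analytic arcs, with exactly three ends. One end is $\zeta_1$, and the other two are at infinity in the directions $\pi/4$ and $3\pi/4$. Every point of the graph in $\mathbb{H}$ has degree at least two, and $\zeta_0$ has degree three. By the maximum principle, there are no cycles. The graph is therefore a tree formed by three arcs that join $\zeta_0$ to the three ends, and $\xi'\neq0$ on it except at $\zeta_0$.

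These arcs divide $\mathbb{H}$ into three unbounded regions. Let $D_0$ be the one lying between the two unbounded arcs. Let $F_0$ be the arc from $\zeta_0$ to $\zeta_1$, together with its reflection in the real axis. We now move the slit from $[0,\zeta_0]$ to $F_0\cap\mathbb{H}$, leaving $\xi$ unchanged near infinity. The behaviour at infinity shows that $\re\xi>0$ in $D_0$ and $\re\xi<0$ in the other two regions.

\textit{Step 3: the potential.} Extend $h=\re\xi$ to the plane by $h(\bar\zeta)=h(\zeta)$. Since $\xi'$ is real on $(0,\infty)\setminus\{\zeta_1\}$, the function $h$ is harmonic in $D\setminus F_0$. Near an interior point of $F_0$, it is minus the modulus of a harmonic function which vanishes on $F_0$ with nonzero gradient. So $h$ is superharmonic there, and its two normal derivatives are equal and negative. The two endpoints of $F_0$ are removable, as $h$ is continuous.

It follows that $G_0=h-p\re\zeta^2+K'$ is bounded and superharmonic in $D$, and harmonic off $F_0$. It vanishes on $(-\infty,0]$ and at infinity. Hence it is the Green potential of a positive measure with support $F_0$. By (\ref{xi}), the harmonic conjugate of $G_0$ changes by $2K$ in absolute value along each side of $(-\infty,0)$. The flux of $G_0$ is thus $4K$, and the mass of the measure is $2K/\pi$.

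Put $\gamma=-\pi p/K>0$, and
\[
G=\frac{\pi}{2K}G_0,\qquad V=-\frac\gamma2\re\zeta^2,\qquad w=\frac{\pi K'}{2K},\qquad\text{so that}\quad G+V=w+\frac{\pi}{2K}h.
\]
Choose $t_0>0$ so large that $it_0\in D_0$ and $e^{-\gamma t_0^2}<q$. Let $F$ consist of $F_0$, a smooth arc from $\zeta_0$ to $it_0$ inside $D_0$, and the reflection of this arc. The assumptions of Gonchar and Rakhmanov on $G+V$ are then fulfilled, and $e^{-2w}=q$.

\textit{Step 4: conclusion.} For $z>0$, we have $M(z)=(i\sqrt{2\pi})^{-1}\int_{i\mathbb{R}}e^{t^2/2}(t+z)^{-1}dt$. Set $z=-\sqrt{2\gamma m}\,\zeta$. After rescaling and deforming the contour, we obtain
\[
(1+z)M(z)=1+\frac1{i\sqrt{2\pi}}\int\frac{\Psi_m(t)}{t-\zeta}\,dt,\qquad\Psi_m(t)=(1-\sqrt{2\gamma m}\,t)e^{\gamma mt^2},\quad\zeta\leq0,
\]
where the contour consists of $F$ and the two imaginary rays beyond $\pm it_0$. The rays contribute $O(e^{-\gamma mt_0^2})$, uniformly in $\zeta\leq0$, and $-(2m)^{-1}\log|\Psi_m|\to V$ uniformly near $F$. Hence the distance on $[0,\infty]$ from $(1+z)M$ to the complex rational functions of degree at most $m$ is $q^{m+o(m)}$.

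Its distance $\delta_m$ to $\cR_m$ is at most twice as large. This is a result of Levin \cite{Levin}, and we include a short argument. The real best approximation $r$, of degree $d$, has $m+d+2$ alternation points. Suppose that a complex $\tilde r$ has error less than $\delta_m/2$. Then $|\tilde r-r|>\delta_m/2$ at these points. Between any two consecutive ones, the real part of $\tilde r-r$ vanishes somewhere, and there $|\tilde r-r|<\delta_m/2$. So $|\tilde r-r|^2=\delta_m^2/4$ has at least $2(m+d+1)$ real solutions. This is impossible for a nontrivial polynomial equation of degree at most $2(m+d)$.

Therefore $\delta_m^{1/m}\to q$. By (\ref{Mbound}), $\eps_{m+1}\leq\delta_m$ and $\delta_{m+1}\leq4\eps_m/3$. Since $C_m-1=2\eps_m/(1-\eps_m)$, the limit (\ref{rate}) follows.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

The number $\tau=\tau_k$ satisfies $\tau=k(1-\tau)^2$. For $r=1/(1-\tau u)$ and $0\leq u\leq1$, this gives
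\[
1-\cL r=\tau^{2-\nu}\,\frac{(1-\tau)u\,(1-u)}{\big((1-\tau)u+(1-u)\big)^2}\in[0,1/4].
\]
By (\ref{ode}) and (\ref{inverse}), $3f/4\leq r\leq f$ on $[0,1]$. It remains to apply (\ref{tails}).
\hfill$\Box$

\section{Numerical comparisons}\label{sec3}

Write $k=n\beta$ and $\lambda=nx$. The quotient of the two bounds in (\ref{AC}) is
\[
e^{1/(2k)}\left(1+\min\left(\frac{\lambda}{k+1-\lambda},\sqrt{\frac{\pi k}{2}}\right)\right).
\]
It exceeds $C_2$ whenever $\lambda\geq0.012(k+1)$. It exceeds $C_m$ on the whole range $0<\lambda\leq k$ as soon as $C_m\leq e^{1/(2k)}$. By Theorem \ref{th3}, the least $m$ satisfying this last inequality is asymptotic to $\log k/\log(1/q)\approx0.27\log k$ as $k\to\infty$.

The table shows the quotients at $\lambda=k=100$, and their suprema over all values of the parameters.
\begin{center}
\begin{tabular}{lcc}
\hline
Estimate & $\lambda=k=100$ & Supremum\\
\hline
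Adell and C\'ardenas-Morales (\ref{AC}) & $13.6$ & $\infty$\\
Short (\ref{Short}) & $1.08$ & $\infty$\\
Theorem \ref{th4} & $4/3$ & $4/3$\\
Theorems \ref{th1} and \ref{th2}, $m=1$ & $<1.19$ & $<1.19$\\
Theorems \ref{th1} and \ref{th2}, $m=2$ & $<1.012$ & $<1.012$\\
\hline
\end{tabular}
\end{center}

By Stirling's inequality $P(N_k=k)\geq e^{-1/(12k)}/\sqrt{2\pi k}$, the lower bound in Theorem \ref{th4} is larger than that in (\ref{AC}) at every point. In general, however, a smaller quotient does not mean that each of the two bounds is better everywhere. For instance, the upper bound in (\ref{AC}) is asymptotically exact as $n\to\infty$ with $x<b$ fixed, which we do not claim for (\ref{right}) with $m$ fixed.

\section{The Sz\'asz-Mirakyan operator}\label{sec4}

Recall that the Sz\'asz-Mirakyan operator is $S_nf(x)=\mathbb{E}f(N_{nx}/n)$. It was shown in \cite[Section 4]{AC} that, under growth conditions on $f$, the error $S_nf(x)-f(x)$ decays exponentially at the interior points of an interval on which $f$ is affine. Inserting Theorems \ref{th1} and \ref{th2} into the argument given there, we obtain an estimate which is sharp within the factor $C_m$, however close $x$ is to the endpoints. We write $\|\cdot\|$ for the supremum norm on $[0,\infty)$.

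\begin{theorem}\label{th5}
Let $1/n\leq a<x<b<\infty$, let $\ell$ be an affine function, and put
\[
\Delta_{m,n}(x)=L_{m,n\alpha}(\alpha/x)\,e^{-nH(\alpha,x)}+R_{m,n\beta}(x/\beta)\,e^{-nH(\beta,x)}.
\]
Then
\[
\Delta_{m,n}(x)\leq\sup_f|S_nf(x)-f(x)|\leq C_m\,\Delta_{m,n}(x),
\]
where the supremum is taken over all $f:[0,\infty)\to\mathbb{R}$ such that $f=\ell$ on $(a,b)$ and $\|f-\ell\|\leq1$.
\end{theorem}
\textit{Proof}. Since $S_n\ell=\ell$ and $f(x)=\ell(x)$,
\[
|S_nf(x)-f(x)|=|S_n(f-\ell)(x)|\leq P(N_{nx}\leq na)+P(N_{nx}\geq nb).
\]
Equality holds when $f-\ell$ is the indicator function of the complement of $(a,b)$. The result follows from (\ref{right}) and (\ref{left}).
\hfill$\Box$

\medskip
By Theorem \ref{th4}, the same statement holds with the explicit prefactors given there and with $4/3$ in place of $C_m$.

\end{document}
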